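# Linear Separability in Transport Space: A Barycentric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear optimal transport (LOT) transform represents an image by the optimal map that carries a reference density onto it. Cattell and Rohde (2018) stated that two image classes generated by a convex group of deformations become linearly separable under this transform. Their proof uses a composition rule which, in dimension at least two, holds for all images only for translations and scalings. We prove a separation theorem that needs neither this rule nor a generative model: two compact classes of probability measures with no Wasserstein barycenter in common are strictly separated by a hyperplane, for a suitable smooth reference. The theorem is quantitative. Suppose that two bounded classes at Wasserstein distance $\delta$ are generated from arbitrary templates by convex families of distortion at most $\kappa$, taken from two possibly different convex groups. Then the margin is at least $\delta/(8\kappa^{3/2})$ in every dimension, and a comparable margin survives arbitrary perturbations of size $\delta/(8\kappa)$. We also prove the original statement, for every convex group, when the reference is a positive member of one class, and we show that in the plane no reference fixed in advance can work.

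## 1. Introduction

An image that records a non-negative quantity can be normalized and treated as a probability measure. Images of one kind of object often differ mainly in where their mass is placed, so a class of images is naturally modeled as a set of deformations of a template. The linear optimal transport (LOT) transform of Wang et al. (2013) replaces each image by the optimal map from a reference to that image, and linear classifiers are then applied to the maps. The basic theoretical question is when such a classifier can succeed.

In one dimension, Park et al. (2018) showed that disjoint classes generated by a convex group of deformations have transforms with disjoint convex hulls. The main theorem of Cattell and Rohde (2018) asserts the same in $\mathbb R^d$, for convex groups of gradients of convex functions. Its proof assumes that deforming an image composes its optimal map with the deformation. Aldroubi, Li and Rohde (2021) showed that, for $d\ge2$, only translations and isotropic scalings obey this rule for all images.

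Later guarantees have stayed close to the composition rule. Moosmüller and Cloninger (2023) separate $\varepsilon$-perturbations of translations and scalings. They require a distance of order $\varepsilon^{2/15}$ between the classes, or $\varepsilon^{1/2}$ under regularity assumptions, with constants that depend on the templates. Sharper stability estimates for optimal maps are now available, but these remain of Hölder type (Letrouit & Mérigot, 2026). Khurana et al. (2023) treat deformations that obey the rule for the given templates, and deformations that are small compared with the distance between the templates. Beckmann, Beinert and Bresch (2024) separate affine classes, using a different, normalized transform.

Here we dispense with the composition rule. We show that if the Wasserstein barycenters of two compact classes are distinct, then some reference makes the classes linearly separable. The measures may be smooth images, point clouds, or anything in between. For classes generated by convex groups, the margin and the tolerated perturbation are both linear in the distance between the classes, with constants independent of the templates and of the dimension. The deformations may be large and may range over an infinite-dimensional family. Our reference depends on the classes, and we show that this cannot be avoided.

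The proofs draw on the theory of barycenters of Agueh and Carlier (2011). Boissard, Le Gouic and Loubes (2015) found that barycenters of admissible deformations of a template are obtained by averaging the deformations. Appendix C adapts the variance inequality of Chewi et al. (2020, Theorem 6), and their Lemma 8 contains the idea of integrating a potential along a geodesic. Theorem 4 is related to the optimality criterion for Karcher means of Zemel and Panaretos (2019). To our knowledge, the construction of a separating reference from barycenters and the resulting separation theorems are new.

### 1.1 Overview

Section 2 collects facts about optimal transport and barycenters, and Section 3 recalls the LOT transform. The separation theorems are stated in Section 4. Section 5 gives examples that mark their limits, and Section 6 discusses them. The proofs are in the appendices.

## 2. Definitions and preliminaries

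### 2.1 Optimal Mass Transport

Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$ with finite second moment, with the Wasserstein distance

$$W(\mu,\nu)^2=\min\{\mathbb E|X-Y|^2: X\sim\mu,\ Y\sim\nu\}.$$

We identify a density with its measure and write $h_\#\mu$ for the push-forward of $\mu$ by $h$. Let $B_R$ be the set of measures with second moment at most $R^2$. A class is *bounded* if it lies in some $B_R$. The space $\mathcal P$ is separable, $B_R$ is weakly compact, and $W$ is weakly lower semicontinuous (Villani, 2009).

**Theorem 1** (Brenier, 1991; McCann, 1995). *Let $\sigma,\mu\in\mathcal P$, where $\sigma$ has a density. Up to $\sigma$-null sets, exactly one gradient of a convex function pushes $\sigma$ to $\mu$. It induces the unique optimal coupling.*

We call this gradient the Brenier map, and the convex function a potential. Throughout, $\Omega\subseteq\mathbb R^d$ is open and convex. If $\sigma$ is positive almost everywhere on $\Omega$, then the potential is finite on $\Omega$.

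If $\sigma\in\mathcal P$ is a density on $\Omega$ and $\phi:\Omega\to\mathbb R$ is convex with $\nabla\phi\in L^2(\sigma)$, then $\phi\in L^1(\sigma)$. Indeed, $\phi(x)$ lies between an affine function and $\phi(x_0)+\nabla\phi(x)\cdot(x-x_0)$.

The three lemmas below are standard. They are proved in Appendix A in the form that we need.

**Lemma 1.** *Let $\sigma,\rho\in\mathcal P$ be densities on $\Omega$. Let $\phi:\Omega\to\mathbb R$ be convex and integrable for both, with $\mu=\nabla\phi_\#\sigma\in\mathcal P$. Then*

$$\tfrac12W(\rho,\mu)^2-\tfrac12W(\sigma,\mu)^2\ \ge\ \int\big(\tfrac12|x|^2-\phi\big)\,d(\rho-\sigma).\tag{1}$$

*If $u:\Omega\to\mathbb R$ is also convex and integrable for both, and $\nabla u_\#\rho=\mu$, then*

$$\int(\phi-u)\,d(\rho-\sigma)\ \ge\ 0.\tag{2}$$

*If $\mu$ has a density, equality in (2) forces $\rho=\sigma$.*

### 2.2 Geometry of Barycenters

For a probability measure $\alpha$ on a bounded subset of $\mathcal P$, put

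$$V_\alpha(\rho)=\tfrac12\int W(\rho,\mu)^2\,d\alpha(\mu),\qquad \mathcal E_\alpha=V_\alpha-\min V_\alpha .$$

A minimizer of $V_\alpha$ is a *barycenter* of $\alpha$. It need not be unique. When $\alpha$ gives weights $\alpha_i$ to finitely many measures $\mu_i$, we call it a *finite family*.

For two such probability measures $\alpha$ and $\beta$, define

$$\Gamma(\alpha,\beta)=\min_{\rho\in\mathcal P}\big(\mathcal E_\alpha(\rho)+\mathcal E_\beta(\rho)\big),\qquad \Delta(\alpha,\beta)=\min_{p,q}W(p,q),$$

where $p$ and $q$ range over the barycenters of $\alpha$ and $\beta$.

All these minima are attained. If $\alpha$ and $\beta$ are carried by $B_R$, then $V_\alpha$ and $V_\beta$ are larger outside $B_{2R}$ than at the point mass at the origin. Each minimization therefore takes place in $B_{2R}$, where compactness and lower semicontinuity apply. In particular, $\Gamma(\alpha,\beta)=0$ exactly when $\alpha$ and $\beta$ share a barycenter.

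**Lemma 2.** *Let $\alpha$ be a finite family.*

*(a) $\mathcal E_\alpha$ is convex with respect to mixtures of measures.*

*(b) If $p$ is a barycenter of $\alpha$, then $\mathcal E_\alpha(\rho)\le\frac12W(\rho,p)^2$ for all $\rho\in\mathcal P$.*

*(c) If $\sigma\in\mathcal P$ is a density and $f_i$ is the Brenier map from $\sigma$ to $\mu_i$, then $\mathcal E_\alpha(\sigma)\ge\frac12\int|x-\sum_i\alpha_if_i(x)|^2\,d\sigma$.*

Applying (b) at a geodesic midpoint of two closest barycenters gives

$$\Gamma\le\Delta^2/4.\tag{3}$$

We define the *barycentric gap* of two nonempty bounded classes $\mathbb P,\mathbb Q\subset\mathcal P$ by

$$\theta(\mathbb P,\mathbb Q)=\inf_{\alpha,\beta}\frac{\Gamma(\alpha,\beta)^{3/2}}{\Delta(\alpha,\beta)^2}.\tag{4}$$

Here $\alpha$ and $\beta$ are finite families in $\mathbb P$ and $\mathbb Q$, and the ratio is read as $0$ when $\Delta=0$. The gap has the units of a length and involves no reference.

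## 3. LOT Transform

Fix a reference density $I_0\in\mathcal P$, and let $f_\mu=\nabla\phi_\mu$ be the Brenier map from $I_0$ to $\mu$. The LOT transform of $\mu$ is

$$\hat\mu=(f_\mu-x)\sqrt{I_0}\ \in L^2(\mathbb R^d;\mathbb R^d).$$

Following Cattell and Rohde (2018), we call the transformed classes $\hat{\mathbb P}$ and $\hat{\mathbb Q}$ *linearly separable* if their convex hulls are disjoint. They are *separated with margin* $t>0$ if some $w\in L^2$ with $\|w\|\le1$ satisfies

$$\langle w,\hat\nu\rangle-\langle w,\hat\mu\rangle\ge t\qquad\text{for all }\mu\in\mathbb P,\ \nu\in\mathbb Q.$$

This stronger property says that the convex hulls are at distance at least $t$.

Because we vary the reference, we need continuity in both arguments.

**Lemma 3.** *Let $I_n,I\in\mathcal P$ be densities with $I_n\to I$ in $L^1$, and let $W(\mu_n,\mu)\to0$. Let $f_n$ be the Brenier map from $I_n$ to $\mu_n$, and $f$ the one from $I$ to $\mu$. Then $f_n\sqrt{I_n}\to f\sqrt I$ in $L^2$.*

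## 4. Linear Separability in LOT Space

### 4.1 Arbitrary Classes

Our main result makes no assumption on how the classes are generated.

**Theorem 2** (Barycentric separation). *Let $\mathbb P,\mathbb Q\subset\mathcal P$ be nonempty and bounded, and let $\theta=\theta(\mathbb P,\mathbb Q)$.*

*i) If $\theta>0$, there is a smooth positive reference for which $\hat{\mathbb P}$ and $\hat{\mathbb Q}$ are separated with margin $\theta$. It is the convolution of a measure in $\mathcal P$ with the centered Gaussian of covariance $(\theta^2/d)\,\mathrm{Id}$.*

*ii) Suppose that $\mathbb P$ and $\mathbb Q$ are compact for $W$, and that no probability measure on $\mathbb P$ shares a barycenter with a probability measure on $\mathbb Q$. Then $\theta>0$.*

The proof is in Appendix B. Its idea is to take barycenters $p$ and $q$ of $\alpha$ and $\beta$, and to use their *mixture* $(p+q)/2$ as the reference. By (1), the functional $\mu\mapsto\int\phi_\mu\,d(q-p)$ then has a larger average under $\beta$ than under $\alpha$. A fixed point argument selects $\alpha$ and $\beta$ that are carried by the worst-classified members of each class. For this choice, separation of the averages is separation of the classes.

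The hypothesis $\theta>0$ holds for any two bounded classes that have a margin $t>0$ for every reference. Indeed, Lemma 2(c) then gives

$$\mathcal E_\alpha(I_0)+\mathcal E_\beta(I_0)\ge\tfrac14\Big\|\sum_i\alpha_i\hat\mu_i-\sum_j\beta_j\hat\nu_j\Big\|^2\ge t^2/4 .$$

Densities are dense in $\mathcal P$, so $\Gamma\ge t^2/4$, while $\Delta$ is bounded.

When $d=1$, the transform is an isometry onto a convex set. In that case $\Gamma=\Delta^2/4$ and the best margin is exactly $8\theta$. The margin in Theorem 2 can therefore be improved in general by a factor of at most $8$.

### 4.2 Classes Generated by Deformations

A *convex group* on $\Omega$ is a nonempty set $\mathbb H$ of $C^1$ diffeomorphisms of $\Omega$, each the gradient of a convex function, that is closed under

i) inversion,

ii) convex combinations,

iii) composition.

These are the conditions of Cattell and Rohde (2018), with non-negative weights in ii) as in their proof. Besides translations and scalings, examples include the increasing coordinatewise warps $(h_1(x_1),\dots,h_d(x_d))$ and the radial distortions $g(|x|)\,x/|x|$ (cf. Boissard et al., 2015).

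A *model of distortion $\kappa$* is a nonempty bounded class $\{h_\#p_0:h\in\mathbb F\}$, with template $p_0\in\mathcal P$, of one of the following two types. In both, $0<m\le M\le\kappa m$.

- **Group type.** The template is arbitrary. The family $\mathbb F$ is a convex subset of a convex group on $\mathbb R^d$, and the Jacobian matrices of its members have eigenvalues in $[m,M]$.
- **Elliptical type.** The template is invariant under orthogonal maps. The family $\mathbb F$ consists of all maps $Ax+v$, where $A$ has singular values in $[m,M]$ and $v$ lies in a given bounded convex set.

The second type includes rotations and shears, so it falls outside the setting of conditions i)–iii).

**Theorem 3** (Dimension-free margin). *Let $\mathbb P$ and $\mathbb Q$ be models of distortion $\kappa$, possibly of different types or from different groups. Suppose that*

$$\delta=\inf\{W(\mu,\nu):\mu\in\mathbb P,\ \nu\in\mathbb Q\}>0 .$$

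*i) For some smooth positive reference, $\hat{\mathbb P}$ and $\hat{\mathbb Q}$ are separated with margin $\delta/(8\kappa^{3/2})$.*

*ii) Let $\mathbb P'$ and $\mathbb Q'$ consist of all measures within distance $\delta/(8\kappa)$ of a member of $\mathbb P$ and of $\mathbb Q$, respectively. For some smooth positive reference, their transforms are separated with margin $\delta/(51\kappa^{3/2})$.*

The proof is in Appendix C. Both bounds have the best possible order in $\delta$. Two translates of one template have LOT distance equal to their Wasserstein distance for every reference, and neighborhoods of radius greater than $\delta/2$ always overlap.

### 4.3 Entire Orbits

An entire orbit is usually unbounded, and two disjoint orbits can be at distance zero. The next result covers this case. It is the statement of Cattell and Rohde (2018), with a rule for choosing the reference.

**Theorem 4** (Separability of orbits). *Let $\mathbb H$ be any convex group on $\Omega$. Let $p_0$ and $q_0$ be densities on $\Omega$, with $p_0>0$ almost everywhere. Suppose that*

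$$\mathbb P=\{h_\#p_0:h\in\mathbb H\}\quad\text{and}\quad\mathbb Q=\{h_\#q_0:h\in\mathbb H\}$$

*are disjoint subsets of $\mathcal P$. If the reference is any member of $\mathbb P$, then $\hat{\mathbb P}$ and $\hat{\mathbb Q}$ are linearly separable.*

The proof is in Appendix D. The composition rule is not assumed for $\mathbb Q$, and $\hat{\mathbb Q}$ need not be convex.

When the templates are suitably aligned, the classifier can be written down. It acts on potentials, which are the features used in the experiments of Cattell and Rohde (2018).

**Proposition 5** (An explicit classifier). *Let $p\ne q$ be densities on a bounded $\Omega$, and let $I_0=(p+q)/2$. Let $u$ be a Lipschitz convex function on $\Omega$ such that $\nabla u$ is a diffeomorphism onto its image and $\int u\,(q-p)\,dx=0$. Then, for any Lipschitz choice of the potentials,*

$$\int\phi_{\nabla u_\#p}\,(q-p)\,dx\ <\ 0\ <\ \int\phi_{\nabla u_\#q}\,(q-p)\,dx .$$

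This is also proved in Appendix D. If $p$ and $q$ have the same one-dimensional marginals on a cube, this one classifier handles all increasing coordinatewise warps of the cube. If they have the same mean and covariance, it handles all maps $Ax+v$ with $A$ symmetric positive definite. For $d\ge2$ these maps do not form a group.

## 5. Examples

In this section $d=2$, and $\mathbb H$ is the convex group of positive diagonal matrices. The correlation between the two coordinates is constant on each orbit.

### 5.1 The Reference Cannot Be Fixed in Advance

Take the standard Gaussian as reference, and let

$$A_1=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad A=\tfrac12(A_1+A_2).$$

These are the Brenier maps to the centered Gaussians with covariances $A_1^2$, $A_2^2$ and $A^2$. The first two have correlation $2/\sqrt5$ and lie in one orbit. The third has correlation $4/5$ and lies in another. Its transform is the midpoint of the other two, so these disjoint orbits are not linearly separable.

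Such a failure occurs for every reference $I_0$. Let $F_i$ be the monotone map from the $i$th marginal of $I_0$ to the standard normal law. Let $c_0$ be the correlation of $F_1(x_1)$ and $F_2(x_2)$ under $I_0$. Choose a nondegenerate Gaussian $p_0$ with standard marginals and correlation different from $c_0$.

Let $f_n$ and $g_n$ be the Brenier maps to $\mathrm{diag}(1,1/n)_\#p_0$ and $\mathrm{diag}(1/n,1)_\#p_0$. By Lemma 3, they converge in $L^2(I_0)$ to $(F_1,0)$ and $(0,F_2)$. The correlation of

$$q_n=\big(\tfrac12(f_n+g_n)\big)_\#I_0$$

therefore tends to $c_0$. For large $n$ the orbits of $p_0$ and $q_n$ are disjoint, but $\hat q_n$ is the midpoint of two transforms from the orbit of $p_0$. The measure $q_n$ has a density, because the Jacobians of $f_n$ and $g_n$, and hence of their average, are positive definite $I_0$-almost everywhere (Ambrosio, Gigli & Savaré, 2008, Section 5.5).

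### 5.2 Positivity Is Needed in Theorem 4

Let $s$ be a fair sign, let $U$ be independent and uniform on $[-r,r]^2$, and put $c=(1,-1)$. Let $p_0$ be the law of $sc+2U$, and let $q_0$ be the law of $s(1,1)+U$. Their correlations have opposite signs, so their orbits are disjoint.

Put $\Lambda_1=\mathrm{diag}(3,1)$, $\Lambda_2=\mathrm{diag}(1,3)$, $v_1=(3,1)$ and $v_2=(-1,-3)$. On the square of $p_0$ centered at $sc$, define

$$\phi_i(x)=s\,v_i\cdot x+\tfrac14(x-sc)\cdot\Lambda_i(x-sc).$$

The quantity $\phi_i(y)-\phi_i(x)-\nabla\phi_i(x)\cdot(y-x)$ is non-negative when $x$ and $y$ lie in the same square. When they lie in different squares, it tends uniformly to $4$ as $r\to0$. For small $r$, the supremum of the tangent planes is thus a convex extension of $\phi_i$.

Since $\nabla\phi_i(sc+2U)=sv_i+\Lambda_iU$, the map $\nabla\phi_i$ is the Brenier map from $p_0$ to $(\Lambda_i)_\#q_0$. The average of these two maps is the identity on the support of $p_0$. With reference $p_0$, the two convex hulls therefore meet. Theorem 3 still applies to these templates, with a different reference.

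## 6. Discussion

The composition rule makes each transformed class convex, which is more than separation requires. Conditions i)–iii) have a second consequence that does hold in every dimension: an orbit contains the barycenters of its finite families. Theorems 2 and 3 use this consequence in place of the rule.

The results have three limitations. First, the reference in Theorems 2 and 3 comes from a fixed point argument, and we give no efficient algorithm for finding it. Theorem 4 and Proposition 5 have explicit references but no margin bound. Second, the theorems concern two classes, so several classes may need one reference per pair. Third, we do not know the best powers of $\kappa$ in Theorem 3.

### 6.1 Summary and Conclusions

Compact classes with no common Wasserstein barycenter are strictly separable in LOT space for a suitable reference. For models of bounded distortion, the margin and the tolerated perturbation are proportional to the distance between the classes, uniformly over templates and dimensions. The separability theorem of Cattell and Rohde (2018) fails for a prescribed reference, but it holds for every convex group when the reference is a positive image from one of the classes.

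## Appendix A. Proofs of the Preliminary Lemmas

**Lemma 1.** Let $\phi^*$ be the Legendre transform of $\phi$. Since $\phi^*(\nabla\phi(x))=x\cdot\nabla\phi(x)-\phi(x)$, we have $\phi^*\in L^1(\mu)$. Write

$$\tfrac12|x-y|^2=\big(\tfrac12|x|^2-\phi(x)\big)+\big(\tfrac12|y|^2-\phi^*(y)\big)+G_\phi(x,y),\tag{5}$$

where $G_\phi(x,y)=\phi(x)+\phi^*(y)-x\cdot y\ge0$. The function $G_\phi$ vanishes on the graph of $\nabla\phi$. Hence the left side of (1) minus the right side equals $\int G_\phi\,d\pi\ge0$, where $\pi$ is the optimal coupling of $\rho$ and $\mu$.

Adding (1) to the same inequality with $(\sigma,\phi)$ and $(\rho,u)$ exchanged gives (2). Equality in (2) forces $x\in\partial\phi^*(y)$ for $\pi$-almost every $(x,y)$. If $\mu$ has a density, then $\phi^*$ is differentiable $\mu$-almost everywhere, and so $\rho=\nabla\phi^*_\#\mu=\sigma$. ∎

**Lemma 2.** Part (a) holds because a mixture of couplings is a coupling of the mixtures.

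For (b), use the gluing lemma to construct $X\sim p$, $Y_i\sim\mu_i$ and $X'\sim\rho$, with each $Y_i$ and $X'$ optimally coupled to $X$. Put $\bar Y=\sum_i\alpha_iY_i$. Every square-integrable random vector $U$ satisfies

$$\sum_i\alpha_i\mathbb E|U-Y_i|^2=\mathbb E|U-\bar Y|^2+\sum_i\alpha_i\mathbb E|\bar Y-Y_i|^2,\tag{6}$$

and the last sum is at least $2\min V_\alpha$. Taking $U=X$ shows that $X=\bar Y$ and that this sum equals $2\min V_\alpha$. Taking $U=X'$ then gives (b).

For (c), apply (6) with $U\sim\sigma$ and $Y_i=f_i(U)$. This is the descent inequality of Álvarez-Esteban et al. (2016). ∎

**Lemma 3.** The couplings $\pi_n=(\mathrm{id},f_n)_\#I_n$ are tight. Every weak limit has marginals $I$ and $\mu$, and has cyclically monotone support. It is therefore induced by the gradient of a convex function (McCann, 1995), and equals $\pi=(\mathrm{id},f)_\#I$ by Theorem 1.

We have

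$$\|f_n\sqrt{I_n}\|^2=\int|y|^2d\mu_n\ \longrightarrow\ \int|y|^2d\mu=\|f\sqrt I\|^2,$$

and $\sqrt{I_n}\to\sqrt I$ in $L^2$. For a continuous, compactly supported vector field $\xi$, it follows that

$$\langle f_n\sqrt{I_n},\xi\sqrt I\rangle=\int y\cdot\xi(x)\,d\pi_n+o(1)\ \longrightarrow\ \langle f\sqrt I,\xi\sqrt I\rangle .$$

Such fields are dense in $L^2(I)$, so $\langle f_n\sqrt{I_n},f\sqrt I\rangle\to\|f\sqrt I\|^2$. Together with the convergence of the norms, this proves the lemma. ∎

## Appendix B. Proof of the Barycentric Separation Theorem

Fix $R$ with $\mathbb P,\mathbb Q\subset B_R$.

### Part i)

Let $\gamma$ be the centered Gaussian density of covariance $(\theta^2/d)\,\mathrm{Id}$. By (3) and (4), every pair of finite families in $\mathbb P$ and $\mathbb Q$ satisfies

$$16\theta^2\le\Gamma\le\Delta^2/4,\qquad \Delta^4/\Gamma\le\Gamma^2/\theta^2.\tag{7}$$

In Steps 1–4 we fix finite sets $\{\mu_i\}\subset\mathbb P$ and $\{\nu_j\}\subset\mathbb Q$. Let $K$ be the product of the two simplices of weights $z=(\alpha,\beta)$ on these sets. The functions $z\mapsto V_\alpha(\rho)$ and $z\mapsto V_\beta(\rho)$ are Lipschitz, uniformly over $\rho\in B_{2R}$. Hence $\min V_\alpha$, $\min V_\beta$ and $\Gamma$ are continuous on $K$.

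A *certificate* for $z$ consists of two densities $a,b\in\mathcal P$ and a vector field $J$ such that, with $I=(a+b)/2$:

- **(C1)** $I=\tau*\gamma$ for some $\tau\in B_{2R}$.
- **(C2)** $\mathcal E_\alpha(a)+\mathcal E_\beta(b)<\Gamma(z)/2$.
- **(C3)** $\int|J|^2/I\,dx<\Gamma(z)^2/\theta^2$.
- **(C4)** $\int\phi\,(b-a)\,dx=\int\nabla\phi\cdot J\,dx$ for every convex $\phi:\mathbb R^d\to\mathbb R$ with $\nabla\phi\in L^2(I)$.

**Step 1: every $z$ has a certificate.** Choose barycenters $p,q\in B_{2R}$ of $\alpha,\beta$ with $W(p,q)=\Delta$. Let $(X,Y)$ be an optimal coupling of them, and let $Z\sim\gamma$ be independent of it, so that $\mathbb E|Z|^2=\theta^2$. Let $r_t$ be the density of

$$X_t=(1-t)X+tY+Z .$$

Put $\bar r=\int_0^1r_t\,dt$ and $\eta=\Gamma/\Delta^2\in(0,\frac14]$. Define

$$a=(1-\eta)r_0+\eta\bar r,\qquad b=(1-\eta)r_1+\eta\bar r,$$

$$J(x)=(1-\eta)\int_0^1\mathbb E\big[(Y-X)\,\gamma\big(x-(1-t)X-tY\big)\big]\,dt .$$

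The term $\eta\bar r$ places some reference mass along the geodesic from $p$ to $q$. This is what controls the norm of the classifier.

Condition (C1) holds because the law of $(1-t)X+tY$ lies in $B_{2R}$ for every $t\in[0,1]$.

For (C2), note that $a$ is the law of $X_t$ at an independent random time, which is $0$ with probability $1-\eta$ and uniform otherwise. Coupling it with $X$ gives

$$W(a,p)^2\le\eta\Delta^2/3+\theta^2=\Gamma/3+\theta^2.$$

The same bound holds for $W(b,q)^2$. By Lemma 2(b) and (7),

$$\mathcal E_\alpha(a)+\mathcal E_\beta(b)\le\Gamma/3+\Gamma/16<\Gamma/2 .$$

For (C3), the Cauchy–Schwarz inequality gives

$$|J(x)|^2\le(1-\eta)^2\,\bar r(x)\int_0^1\mathbb E\big[|Y-X|^2\gamma\big(x-(1-t)X-tY\big)\big]\,dt .$$

Since $I\ge\eta\bar r$, we obtain from (7) that

$$\int\frac{|J|^2}{I}\,dx\le\frac{(1-\eta)^2\Delta^2}{\eta}<\frac{\Delta^4}{\Gamma}\le\frac{\Gamma^2}{\theta^2}.$$

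For (C4), the function $\phi$ is locally Lipschitz and each $X_t$ has a density. By Fubini's theorem, almost surely $\phi$ is differentiable at $X_t$ for almost every $t$, and

$$\phi(X_1)-\phi(X_0)=\int_0^1\nabla\phi(X_t)\cdot(Y-X)\,dt .$$

The terms on the left are integrable because $\phi\in L^1(I)$. The integrand on the right is integrable because $\nabla\phi\in L^2(\bar r)$. Taking expectations and multiplying by $1-\eta$ gives (C4).

**Step 2: certificates can be chosen continuously.** Conditions (C1) and (C4) do not involve $z$, and (C2) and (C3) are open conditions on $z$. By compactness, finitely many relatively open sets $O_k$ cover $K$, each with a single certificate $(a_k,b_k,J_k)$ valid throughout $O_k$. Take a continuous partition of unity $(\chi_k)$ subordinate to this cover, and put

$$(a_z,b_z,J_z)=\sum_k\chi_k(z)\,(a_k,b_k,J_k),\qquad I_z=\tfrac12(a_z+b_z).$$

This is a certificate for $z$. Condition (C1) is preserved by mixtures, (C2) follows from Lemma 2(a), and (C3) follows from the joint convexity of $(J,I)\mapsto|J|^2/I$. Condition (C4) follows by linearity, because $L^2(I_z)\subset L^2(I_k)$ whenever $\chi_k(z)>0$.

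Let $\nabla\phi_{z,\mu}$ be the Brenier map from $I_z$ to $\mu$. Its potential is finite on $\mathbb R^d$, since $I_z>0$. Define

$$L_z(\mu)=\int\phi_{z,\mu}\,(b_z-a_z)\,dx=\Big\langle\nabla\phi_{z,\mu}\sqrt{I_z},\ \frac{J_z}{\sqrt{I_z}}\Big\rangle .\tag{8}$$

The first factor in the inner product is continuous in $z$, as an element of $L^2$, by Lemma 3. The second is continuous by dominated convergence, because $|J_z|^2/I_z\le\sum_k|J_k|^2/I_k$. Thus $L_z(\mu)$ is continuous in $z$.

**Step 3: the averages are separated.** Let $c=\frac12\int|x|^2(b_z-a_z)\,dx$. We have

$$b_z-I_z=I_z-a_z=\tfrac12(b_z-a_z).$$

Apply (1) with $\sigma=I_z$, first with $\rho=a_z$ and the targets $\mu_i$, then with $\rho=b_z$ and the targets $\nu_j$. The potentials are integrable because $a_z,b_z\le2I_z$. Averaging gives

$$\mathcal E_\alpha(a_z)-\mathcal E_\alpha(I_z)\ge\tfrac12\Big(\sum_i\alpha_iL_z(\mu_i)-c\Big),$$

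$$\mathcal E_\beta(b_z)-\mathcal E_\beta(I_z)\ge\tfrac12\Big(c-\sum_j\beta_jL_z(\nu_j)\Big).$$

Add these inequalities, and use (C2) together with $\mathcal E_\alpha(I_z)+\mathcal E_\beta(I_z)\ge\Gamma(z)$. The result is

$$\sum_j\beta_jL_z(\nu_j)-\sum_i\alpha_iL_z(\mu_i)>\Gamma(z).\tag{9}$$

**Step 4: the finite sets are separated.** For $z\in K$, let $T(z)$ be the set of $(\alpha',\beta')\in K$ that minimize

$$\sum_j\beta'_jL_z(\nu_j)-\sum_i\alpha'_iL_z(\mu_i).$$

The sets $T(z)$ are nonempty and convex, and $T$ has closed graph by Step 2. Kakutani's theorem (Kakutani, 1941) states that such a correspondence on a compact convex subset of Euclidean space has a point $z\in T(z)$. At this point, (9) reads

$$\min_jL_z(\nu_j)-\max_iL_z(\mu_i)>\Gamma(z).$$

Take $I_z$ as the reference, and put

$$w=\frac{\theta}{\Gamma(z)}\,\frac{J_z}{\sqrt{I_z}} .$$

Then $\|w\|\le1$ by (C3), and (8) gives $\langle w,\hat\nu_j-\hat\mu_i\rangle\ge\theta$ for all $i$ and $j$.

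**Step 5: the full classes are separated.** Choose increasing finite subsets $\mathbb P_n\subset\mathbb P$ and $\mathbb Q_n\subset\mathbb Q$ with dense unions. Step 4 provides references $\tau_n*\gamma$, with $\tau_n\in B_{2R}$, and vectors $w_n$ with $\|w_n\|\le1$.

Along a subsequence, $\tau_n\to\tau\in B_{2R}$ weakly and $w_n\to w$ weakly in $L^2$, with $\|w\|\le1$. Put $I_0=\tau*\gamma$. Then $\tau_n*\gamma\to I_0$ pointwise, and hence in $L^1$ by Scheffé's lemma.

Fix $\mu\in\bigcup_n\mathbb P_n$ and $\nu\in\bigcup_n\mathbb Q_n$. By Lemma 3, the difference $\hat\nu-\hat\mu$ computed with reference $\tau_n*\gamma$ converges strongly to the one computed with $I_0$. Therefore $\langle w,\hat\nu-\hat\mu\rangle\ge\theta$ for the reference $I_0$. A second use of Lemma 3, now with $I_0$ fixed, extends this inequality to all $\mu\in\mathbb P$ and $\nu\in\mathbb Q$. ∎

### Part ii)

Suppose that $\theta=0$. Since $\Delta\le4R$, and $\Delta=0$ implies $\Gamma=0$, there are finite families with $\Gamma(\alpha_n,\beta_n)\to0$. By compactness we may assume that $\alpha_n\to\alpha$ and $\beta_n\to\beta$ weakly, as probability measures on $\mathbb P$ and $\mathbb Q$.

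The functions $\mu\mapsto W(\rho,\mu)^2$, for $\rho\in B_{2R}$, are uniformly bounded and uniformly Lipschitz on these compact sets. Hence $V_{\alpha_n}\to V_\alpha$ and $V_{\beta_n}\to V_\beta$ uniformly on $B_{2R}$. It follows that $\Gamma(\alpha,\beta)=0$. Thus $\alpha$ and $\beta$ share a barycenter, contrary to the hypothesis. ∎

## Appendix C. Proof of the Margin Bound

Put $\lambda=1/\kappa$.

**Step 1: averages within a model.** Let $(\alpha_i,\mu_i)$ be a finite family with positive weights in a model of distortion $\kappa$. We claim that there are a member $p$ of the model and $\lambda$-strongly convex $C^2$ functions $u_i$ on $\mathbb R^d$, with bounded Hessians, such that

$$(\nabla u_i)_\#p=\mu_i,\qquad\sum_i\alpha_iu_i(x)=\tfrac12|x|^2.\tag{10}$$

For the group type, write $\mu_i=(h_i)_\#p_0$. As in Boissard et al. (2015), put $\bar h=\sum_i\alpha_ih_i\in\mathbb F$ and $p=\bar h_\#p_0$. The map $h_i\circ\bar h^{-1}$ belongs to the group, so it equals $\nabla u_i$ for a convex $u_i$. By the chain rule, its Jacobian has singular values in $[m/M,M/m]$. This Jacobian is symmetric and positive semidefinite, so its eigenvalues lie in the same interval. Finally $\sum_i\alpha_i\nabla u_i=\mathrm{id}$, and adjusting a constant gives (10).

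For the elliptical type we follow Agueh and Carlier (2011). Write $\mu_i=(A_ix+v_i)_\#p_0$ and $\Sigma_i=A_iA_i^T$. The continuous map

$$S\mapsto\sum_i\alpha_i\big(S^{1/2}\Sigma_iS^{1/2}\big)^{1/2}$$

preserves the compact convex set of symmetric matrices with eigenvalues in $[m^2,M^2]$. By Brouwer's theorem it has a fixed point $S$. The positive definite matrices

$$C_i=S^{-1/2}\big(S^{1/2}\Sigma_iS^{1/2}\big)^{1/2}S^{-1/2}$$

satisfy $\sum_i\alpha_iC_i=\mathrm{Id}$ and $C_iSC_i=\Sigma_i$. If $C_ie=te$ with $|e|=1$, then $t^2\,e\cdot Se=e\cdot\Sigma_ie$, so $t\ge m/M$.

Put $\bar v=\sum_i\alpha_iv_i$ and $p=(S^{1/2}x+\bar v)_\#p_0$, and let $\nabla u_i(x)=C_i(x-\bar v)+v_i$. The matrix $A_i^{-1}C_iS^{1/2}$ is orthogonal, so the invariance of $p_0$ gives $(\nabla u_i)_\#p=\mu_i$. This proves (10) in the second case.

**Step 2: a perturbed variance inequality.** Let $W(\mu_i',\mu_i)\le\varepsilon$, and let $\alpha'$ give weight $\alpha_i$ to $\mu_i'$. We claim that

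$$\mathcal E_{\alpha'}(\rho)\ge\psi\big(W(\rho,p)\big),\qquad\text{where }\psi(r)=\max\{0,\tfrac\lambda2r^2-\varepsilon r\}.\tag{11}$$

Let $g_i(\rho)$ be the least value of $\int G_{u_i}\,d\pi$ over couplings $\pi$ of $\rho$ and $\mu_i'$, with $G_{u_i}$ as in (5). All the functions involved have at most quadratic growth. By (5) and (10), the difference $V_{\alpha'}(\rho)-\sum_i\alpha_ig_i(\rho)$ does not depend on $\rho$.

Strong convexity of $u_i$ implies that $\nabla u_i^*=(\nabla u_i)^{-1}$ is $\lambda^{-1}$-Lipschitz, and that

$$\tfrac\lambda2\,|x-\nabla u_i^*(y)|^2\le G_{u_i}(x,y)\le\tfrac1{2\lambda}\,|y-\nabla u_i(x)|^2 .$$

The upper bound gives $g_i(p)\le\varepsilon^2/(2\lambda)$. We also have $W\big((\nabla u_i^*)_\#\mu_i',\,p\big)\le\varepsilon/\lambda$. If $r=W(\rho,p)\ge\varepsilon/\lambda$, the lower bound therefore gives $g_i(\rho)\ge\frac\lambda2(r-\varepsilon/\lambda)^2$. Hence

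$$\mathcal E_{\alpha'}(\rho)\ge V_{\alpha'}(\rho)-V_{\alpha'}(p)\ge\tfrac\lambda2r^2-\varepsilon r .$$

Since $\mathcal E_{\alpha'}\ge0$ and $\psi$ vanishes on $[0,2\varepsilon/\lambda]$, this proves (11).

**Step 3: the barycentric gap.** Let $\alpha'$ and $\beta'$ be finite families of measures lying within $\varepsilon$ of members of $\mathbb P$ and $\mathbb Q$. Steps 1 and 2 give $p\in\mathbb P$ and $q\in\mathbb Q$ for which (11) and its analogue for $\beta'$ hold. Put $\ell=W(p,q)\ge\delta$.

The function $\psi$ is convex and nondecreasing on $[0,\infty)$, and $W(\rho,p)+W(\rho,q)\ge\ell$ for every $\rho$. Hence

$$\Gamma(\alpha',\beta')\ge2\psi(\ell/2)\ge\tfrac\lambda4\ell^2-\varepsilon\ell .$$

By (11), every barycenter of $\alpha'$ is within $2\varepsilon/\lambda$ of $p$, and similarly for $\beta'$ and $q$. Thus

$$\Delta(\alpha',\beta')\le\ell+4\varepsilon/\lambda .$$

For $\varepsilon=0$, these bounds give $\Gamma^{3/2}/\Delta^2\ge\lambda^{3/2}\delta/8$.

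For $\varepsilon=\lambda\delta/8$, they give $\Gamma\ge\lambda\ell^2/8$ and $\Delta\le3\ell/2$, so

$$\frac{\Gamma^{3/2}}{\Delta^2}\ge\frac49\Big(\frac\lambda8\Big)^{3/2}\ell\ge\frac{\lambda^{3/2}\delta}{51}.$$

In both cases $\Delta>0$ by (3), and the classes are bounded. Theorem 2 i) completes the proof. ∎

## Appendix D. Proofs for Entire Orbits

**Theorem 4.** Let $p\in\mathbb P$ be the reference. It is positive almost everywhere on $\Omega$, and $\mathbb P$ is its orbit. By Theorem 1, the Brenier map from $p$ to $h_\#p$ is $h$. Since $\mathbb H$ is convex, any convex combination of Brenier maps to members of $\mathbb P$ is an element of $\mathbb H$.

Suppose that the two convex hulls meet. Then there are $g\in\mathbb H$, measures $\nu_j=(k_j)_\#q_0$ with $k_j\in\mathbb H$, and positive weights $\beta_j$ summing to one, such that

$$\sum_j\beta_j\nabla\phi_{\nu_j}=g\qquad\text{almost everywhere on }\Omega .$$

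We now change the template of $\mathbb Q$. Put

$$k=\sum_j\beta_jk_j,\qquad h_j=k_j\circ k^{-1}\circ g,\qquad q=(g^{-1}\circ k)_\#q_0 .$$

By conditions i)–iii), $h_j\in\mathbb H$ and $q\in\mathbb Q$. Moreover, $(h_j)_\#q=\nu_j$ and $\sum_j\beta_jh_j=g$.

Write $h_j=\nabla u_j$ with $u_j$ convex. Two convex functions on $\Omega$ whose gradients agree almost everywhere differ by a constant. After adjusting a constant we thus have

$$\sum_j\beta_j\phi_{\nu_j}=\sum_j\beta_ju_j\qquad\text{on }\Omega.\tag{12}$$

Each $u_j$ is integrable for $p$ and $q$, because both orbits lie in $\mathcal P$. Each $\phi_{\nu_j}$ is integrable for $p$. It is also integrable for $q$, by (12) and because every convex function has an affine minorant.

Inequality (2) now gives

$$\int(\phi_{\nu_j}-u_j)\,d(q-p)\ge0\qquad\text{for every }j .$$

By (12), the weighted sum of these integrals is zero, so each of them is zero. The measures $\nu_j$ have densities, and Lemma 1 yields $q=p$. This contradicts the disjointness of $\mathbb P$ and $\mathbb Q$. ∎

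**Proposition 5.** Apply (2) with $\sigma=I_0$, first with $\rho=p$ and $\mu=\nabla u_\#p$, then with $\rho=q$ and $\mu=\nabla u_\#q$. All the potentials are bounded on $\Omega$. In both cases $\mu$ has a density and $\rho\ne\sigma$, so the inequality is strict. The claim follows from $q-I_0=I_0-p=\frac12(q-p)$ and $\int u\,(q-p)\,dx=0$. ∎
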